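# Limited Memory Leads to Clusters, Sums, and Min–Max: Scale-Invariant Defuzzification Beyond the Centroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Centroid defuzzification does not depend on the measuring unit or the starting point, and it can be updated while storing only two numbers. Which scale-invariant operations become possible if we may store any fixed number of reals? We answer this question for real values with degrees from a finite scale, assuming that the stored numbers are given by finite formulas (branching is allowed). The possible operations are exactly those determined by a summary of one explicit type: cut the data at its relatively large gaps, repeat this a fixed number of times, and keep a fixed number of power sums and extreme values of each resulting cluster. This description holds on every data set, and the operation need not be continuous or even measurable.

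Under the same assumptions, there is no intermediate case. If, for each degree, blocks of some size $m$ can be replaced by $m-1$ numbers, then a fixed amount of memory suffices for data sets of all sizes.

## 1 Formulation of the Problem: What Can Be Computed Without Storing the Data?

**Need for limited memory.** A defuzzification turns values $x_1,\dots,x_n$ with degrees $\mu_1,\dots,\mu_n$ into one recommendation. When data arrive in real time, or are spread over many processors, we want to replace each processed portion by a short record without affecting the final result.

Kreinovich, Nguyen, and Sriboonchitta [10] studied the case where the record consists of one value and one degree. Requiring also independence of the measuring scale, they arrived at the centroid
$$\frac{\sum\varphi(\mu_i)\,x_i}{\sum\varphi(\mu_i)}.$$
They also argued that fast data processing rests on two kinds of operations: sums, as in neural networks, and min and max, as in fuzzy systems.

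**Need to go beyond the centroid.** As noted in [10], if a car can pass an obstacle on either side, the centroid may send it straight into the obstacle. To choose a side, we must allow the decision to jump. So we would like to know all the options that a longer record opens up, *including the discontinuous ones*. In particular, are sums, min, and max still enough?

**What is known.** Very short records have been well studied. Pasteczka [11] characterizes means computed continuously from one sum and a counter and, under extra conditions, from two sums. Thapa et al. [14] derive weighted averaging from associativity.

Operations with records of a fixed length are known in databases as algebraic aggregates [8], and the records as mergeable summaries [2]. Standard examples keep power sums together with the minimum and maximum [7]. The BIRCH method [15] keeps power sums of clusters, but its clusters depend on the order of the data. For the different problem of sufficient statistics, a link between finite dimension, scale-invariance, and polynomials goes back to Dynkin [6]. None of these works describes all scale-invariant operations that have a record of some fixed length.

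**What is done here.** We obtain such a description for degrees from a finite scale and records given by finite formulas. Besides sums and extreme values, one more ingredient is needed: clustering by relatively large gaps. This is also the ingredient that allows a defuzzification to go around an obstacle.

*Comment.* Our values are one-dimensional, and we count stored real numbers, not bits. Finite scales cover natural-language words and marks from 0 to 10. Arbitrary real degrees are treated in Section 4, under additional assumptions.

## 2 Limited Memory Leads to Clusters, Sums, and Min–Max: Main Results

**Operations.** Fix a finite set of degrees. A *data set* is a finite multiset of pairs $(x,\mu)$, so order is irrelevant and repetitions count. We write $S\uplus S'$ for the union of multisets. A *change of scale* is a map $\gamma(x)=\lambda x+c$ with $\lambda>0$, applied to all the values.

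**Definition 1.** *An operation is any function $T$ of data sets, with results in any set. It is scale-invariant if, for all data sets $S,S'$ with the same list of degrees and for every change of scale, $T(S)=T(S')$ implies $T(\gamma S)=T(\gamma S')$.*

This includes all defuzzifications with $T(\gamma S)=\gamma(T(S))$. It also includes measures of spread and scale-independent yes–no decisions.

**Finite formulas.** The record must be restricted in some way, since interleaving digits packs any number of reals into one.

We call a set or function *tame* if it is definable in the structure $\mathbb R_{\rm an,exp}$ [5]. This means that it is described by a finite formula using real constants, arithmetic, inequalities, $\exp$, analytic functions restricted to compact boxes, logical connectives, and quantifiers over the reals. Every loop-free program that uses arithmetic, roots, $\exp$, $\ln$, and comparisons computes a tame function.

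**Definition 2.** *An operation $T$ has bounded memory if there are a number $k$ and a map $s$ from data sets to $\mathbb R^k$ such that:*

- *for each $\mu$, the map $x\mapsto s(\{(x,\mu)\})$ is tame;*
- *$s(S\uplus S')$ is a fixed tame function of $s(S)$ and $s(S')$;*
- *$s(S)$ determines $T(S)$.*

The next requirement looks much weaker. It asks us to save one number, for one block size.

**Definition 3.** *An operation $T$ is compressible if, for each degree $\mu$, there are a number $m$ and a tame map $\sigma$ from tuples $x_1<\dots<x_m$ to $\mathbb R^{m-1}$ with the following property. If $\sigma(A)=\sigma(B)$, and the values in $A$ and $B$ are given degree $\mu$, then $T(A\uplus C)=T(B\uplus C)$ for every data set $C$.*

**A summary based on clusters.** The *hull* of a multiset $C$ of reals is $[\min C,\max C]$, and its *width* $w(C)$ is the length of the hull. A *gap* is an interval between two consecutive distinct values.

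Fix $N\ge1$. The whole multiset is the only cluster of level 0. To obtain the next level, cut each cluster $C$ at all its gaps of length at least $w(C)/N$. A cluster with no such gaps passes to the next level unchanged. Clusters of level $N$ are called *leaves*. There are at most $(N+1)^N$ of them.

**Definition 4.** *The $N$-summary of a multiset lists, for each leaf:*

- *the power sums $\sum x_i^j$, $0\le j\le N$;*
- *its $N$ smallest and $N$ largest distinct values, with multiplicities (all values, if there are fewer).*

*The $N$-summary of a data set consists of one such summary for each degree.*

New data can change the clusters. However, they never force us to split an old leaf, and this gives the following result.

**Proposition 1.** *For each $N$, a fixed loop-free program using arithmetic and comparisons computes the $N$-summary of $S\uplus S'$ from those of $S$ and $S'$.*

Our main result says that these summaries account for all the possibilities.

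**Proposition 2.** *For every scale-invariant operation $T$ on a finite scale of degrees, the following conditions are equivalent:*

1. *$T$ is compressible;*
2. *$T$ has bounded memory;*
3. *there is an $N$ such that, for every data set $S$, the $N$-summary of $S$ determines $T(S)$.*

**Discussion.** No regularity of $T$ is assumed, and there are no exceptional data sets. The number $N$ depends only on the maps $\sigma$; we do not give an explicit bound on it.

Within this setting, the result gives a precise form to the thesis of [10]. Whatever tame formulas a designer uses for the record, it can be replaced by sums, extreme values, and comparisons of gaps.

*Comment.* Suppose an algorithm reads the pairs one by one, updates $k$ numbers by tame formulas, and returns $T$ whatever the order of the pairs. Its state after $k+1$ values can serve as $\sigma$. So, if $T$ is scale-invariant, it can also be computed in parallel, by merging summaries of a fixed length.

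## 3 What Can and Cannot Be Done with Limited Memory?

**Obstacles can be avoided.** Pool the values of all degrees and form the clusters of level 1. Select the cluster with the largest total (positive) weight $\sum\varphi(\mu_i)$, taking the leftmost one in case of a tie, and return its centroid. This is a version of the centroid-of-largest-area idea [12].

The result never falls into a gap that occupies at least $1/N$ of the width. The proof of Proposition 1 shows that these clusters are unions of stored leaves, so this defuzzification has bounded memory.

*Comment.* Clusters cannot be omitted from Proposition 2. The endpoints of a gap longer than half the width are determined by the 2-summary. They are not determined by any fixed number of power sums and extreme values of the whole data set. Indeed, with enough distinct values on both sides, we can move an endpoint slightly and restore the power sums by moving other non-extreme values (Lemma 1 below).

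**Selecting one of the inputs.** In [10], min and max appear as continuous operations that always return one of their inputs. The following result needs no continuity.

**Proposition 3.** *Suppose that $T$ is determined by the $N$-summary and always returns one of the input values. Then the returned value is among the $2N$ smallest or $2N$ largest distinct values of some leaf.*

**Only boundedly many outliers can be tolerated.**

**Proposition 4.** *Let there be one degree, and let $T$ be real-valued and compressible, with $T(\gamma S)=\gamma(T(S))$. Then there is a number $K$ such that, for every nonempty $S$, the results $T(S\uplus O)$ are unbounded as $O$ ranges over multisets of size $K$.*

## 4 Auxiliary Results: Can the Assumptions Be Relaxed?

**Arbitrary real degrees.** We say that positive real degrees *act as weights* if $T$ is unaffected by two changes:

- replacing $(x,\mu+\mu')$ with the two pairs $(x,\mu)$ and $(x,\mu')$;
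- multiplying all degrees by the same positive number.

The usual centroid has both properties. The *weighted $N$-summary* forms clusters from all the values together. It uses total degrees in place of multiplicities and $\sum\mu_ix_i^j$ in place of power sums. It can be merged exactly as in Proposition 1.

**Proposition 5.** *Let $T$ be real-valued, scale-invariant, and continuous for each number of pairs. Suppose that degrees act as weights and that $T$ is compressible on data of degree 1. Then $T$ is determined by the weighted $N$-summary for some $N$.*

**Tameness cannot be replaced by continuity.**

**Proposition 6.** *There is a scale-invariant operation that satisfies Definition 3 with a continuous, non-tame $\sigma$, and that is not determined by any $N$-summary.*

## A Proofs

### Proof of Proposition 1

It is enough to consider one degree. We claim that every cluster of $S$ lies in a cluster of $S\uplus S'$ of the same level. Suppose this holds for a cluster $P$, which lies in $P'$. Every gap inside a child of $P$ is shorter than $w(P)/N\le w(P')/N$. So no cut of $P'$ separates this child, and the claim follows by induction. The same holds for $S'$.

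Thus, no cut made in $S\uplus S'$ falls inside the hull of an old leaf. The cuts of a cluster $P'$ are therefore exactly the gaps of length at least $w(P')/N$ in the union of the hulls of the old leaves that it contains. These hulls are stored, so we can find all the new clusters, level by level.

For each new leaf, we add the power sums of its old leaves. Each of its $N$ smallest distinct values is among the $N$ smallest in every old leaf containing that value. So we can find these values and their multiplicities, and likewise for the largest ones. The number of steps depends only on $N$. ∎

### Proof of Proposition 2

Proposition 1 gives 3 ⇒ 2. Taking $m=k+1$ gives 2 ⇒ 1. It remains to prove 1 ⇒ 3.

The plan is as follows. We first show that any large set of distinct values creates an interval in which only power sums matter. We then enlarge such intervals until they cover everything that the summary forgets.

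**Notation.** Fix a degree, and identify multisets of reals with data sets of this degree. As in [11], write $A\sim B$ if $|A|=|B|$ and $T(A\uplus C)=T(B\uplus C)$ for all data sets $C$. This equivalence relation is preserved by adding the same values to both sides and by changes of scale. Also, $\sigma(A)=\sigma(B)$ implies $A\sim B$. We use nothing else about $T$.

We may assume $m\ge3$, since extra values can be appended to the record unchanged. Put $D=m-1$. Write $X\equiv Y$ if $X$ and $Y$ have the same power sums of orders $0,\dots,D$.

We say that $A$ *frees* a compact interval $J$ if
$$A\uplus X\sim A\uplus Y\quad\text{for all multisets } X\equiv Y \text{ with values in } J.$$
This property is preserved when we add values to $A$, replace $A$ by an equivalent multiset, shrink $J$, or change the scale of both $A$ and $J$.

**Facts about tame sets.** We use the following standard facts [4, 5].

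- Sets defined from tame sets by finite formulas are tame.
- A tame set with empty interior is nowhere dense and has measure zero. The boundary of a tame set has empty interior.
- If a tame $Z\subseteq\mathbb R^{a+b}$ has empty interior, so does the set of points of $\mathbb R^a$ over which the fiber of $Z$ has nonempty interior.
- In a tame family of sets, the number of connected components is bounded, and one can tamely select a point from each nonempty member.
- A tame function on an open set is analytic on each of finitely many disjoint open tame sets with dense union.

**Step 1: moves that preserve power sums.** For a tuple $R=(r_1,\dots,r_D)$ of distinct numbers, let $\ell_1,\dots,\ell_D$ be its Lagrange interpolation polynomials, of degree $D-1$. Closeness of tuples is measured coordinatewise.

**Lemma 1.** *Suppose that all tuples within $\delta$ of $R$ have distinct entries, and that their Lagrange polynomials are bounded in absolute value by $\Lambda$ on an interval $I$. If $X,X'$ are tuples in $I$ with $\sum|x_i-x_i'|<\delta/\Lambda$, then $R\uplus X\equiv R'\uplus X'$ for some $R'$ within $\delta$ of $R$.*

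*Proof.* Move $X$ linearly to $X'$ and solve
$$\dot r_l=-\sum_i\ell_l(x_i)\,\dot x_i,$$
where $\ell_l$ refers to the current nodes. Each node travels less than $\delta$, so the solution exists throughout. For $1\le j\le D$, interpolation of $z^{j-1}$ shows that $\sum r_l^j+\sum x_i^j$ has zero derivative. ∎

We call this *compensation by $R$*. The multiset $R'$ is unique, since $D$ numbers are determined by their first $D$ power sums.

**Lemma 2.** *Let $R$ consist of $D$ distinct numbers, and let $J$ be a compact interval. Suppose that for every $z\in J$ there is an $\varepsilon>0$ such that*
$$A\uplus R'\uplus\{z\}\sim A\uplus R''\uplus\{z'\}$$
*whenever $R',R''$ are within $\varepsilon$ of $R$, $z'\in J$ is within $\varepsilon$ of $z$, and $R'\uplus\{z\}\equiv R''\uplus\{z'\}$. Then $A\uplus R$ frees $J$.*

*In particular, if $A$ frees $J_1$ and $J_2$, and $R$ lies in the interior of $J_1\cap J_2$, then $A\uplus R$ frees $J_1\cup J_2$.*

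*Proof.* Fix a sorted tuple $Y$ in $J$. Let $\mathcal K$ be the compact set of sorted tuples $X$ in $J$ with $X\equiv Y$.

If $X'\in\mathcal K$ is close to $X\in\mathcal K$, we can change $X$ to $X'$ one entry at a time, compensating by $R$. By uniqueness, $R$ returns to its initial position. Hence the class of $A\uplus R\uplus X$ is locally constant on $\mathcal K$. It suffices to show that $\mathcal K$ is connected. (On the whole line, this is known [9].)

In any connected component, take an $X$ minimizing $\sum|x_i-y_i|$, and suppose that $X\ne Y$. For every polynomial $g$ of degree less than $D$,
$$\sum_i\int_{x_i}^{y_i}g(z)\,dz=0.$$
If $i<j$ and the differences $y_i-x_i$ and $y_j-x_j$ have opposite signs, then the $i$-th segment of integration lies to the left of the $j$-th, because both tuples are sorted. If the nonzero differences changed sign fewer than $D$ times, we could give $g$ the sign of $y_i-x_i$ inside each segment, making the sum positive. So there are $m$ indices at which these signs $s_1,\dots,s_m$ alternate.

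Let $\xi_1\le\dots\le\xi_m$ be the corresponding entries of $X$, and let $f(z)=\prod(z-\xi_j)$. If $s_j=1$ and $j<m$, then $\xi_j<\xi_{j+1}$. It follows that $s_mf$ is positive immediately next to each $\xi_j$, on the side facing its target in $Y$. For small $c>0$, the polynomial $f-s_mc$ thus has a root on that side of each $\xi_j$, tending to $\xi_j$ as $c\to0$.

Changing the constant term of $f$ preserves the first $D$ power sums of its roots. Also, sorting cannot increase the distance to $Y$. We have found a path in $\mathcal K$ from $X$ to a tuple closer to $Y$, a contradiction. So every component contains $Y$.

For the last statement, note that sufficiently close $z,z'\in J_1\cup J_2$ lie in a common $J_i$, which also contains $R'$ and $R''$. ∎

**Step 2: compression gives a scale-invariant vector field.** Using the differential of a short message is an idea from [1]. Since $T$ has no derivatives, we work with trajectories.

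Call a smooth vector field on an open subset of $\mathbb R^n$ *admissible* if each of its trajectories stays in one $\sim$-class. The orbit theorem [13] concerns any family of smooth local vector fields whose domains cover the space. It states that the set reachable from a point by finitely many forward and backward trajectories is an immersed submanifold, to which all the fields are tangent. We need this consequence:

(∗) *A smooth field is admissible if, at each point, its value is a linear combination of values of admissible fields.*

Indeed, such a field is tangent to every orbit of the family of all admissible fields. By uniqueness for differential equations, its trajectories stay in these orbits. Each orbit lies in one class.

**Lemma 3.** *There are finitely many disjoint open tame sets $\Omega$, invariant under changes of scale, whose union is dense in $\{x_1<\dots<x_m\}$. On each of them there is a tame, analytic, admissible field $V$ such that $V(\gamma x)=V(x)$ and some coordinate $V_t$ is identically 1.*

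*Proof.* Wherever $\sigma$ is differentiable, its differential has a nonzero kernel. Tamely select a vector in this kernel with some coordinate equal to 1. On finitely many disjoint open tame sets with dense union, both $\sigma$ and this field are analytic, and the index of this coordinate is constant. The field is admissible there, since it preserves $\sigma$.

By Fubini's theorem, some slice $\{x_1=\alpha,\ x_m=\alpha'\}$ with $\alpha<\alpha'$ meets these sets in a dense subset. Every increasing tuple is obtained from a unique point of this slice by a unique change of scale. Extend the sets from the slice by changes of scale, and extend the field by $V(\gamma x)=V(x)$. At each point, the new field is proportional to a rescaled copy of the old one. It is therefore admissible by (∗). ∎

**Step 3: every large set frees an interval.** Consider the countably many formulas built from arithmetic, inequalities, the sets $\Omega$, and the field $V$, with no further real constants. Call a tuple *generic* if it lies in no nowhere dense set defined by such a formula. The facts about tame sets imply that:

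- subtuples of a generic tuple are generic;
- a generic tuple remains generic after appending almost any number;
- a formula that holds at a generic tuple holds in a neighborhood of it.

Fix one $\Omega$, with its index $t$. A *base* is an $(m-1)$-tuple $b=(b_s)_{s\ne t}$, and $(b;z)$ denotes the result of inserting $z$ in position $t$. A *frame* consists of bases $b^1,\dots,b^m$ and numbers $u_1<\dots<u_{2m}$ such that
$$(b^j;z)\in\Omega\quad\text{for all } j \text{ and all } z\in J=[u_1,u_{2m}].$$
Let $W(b)$ be the span of the analytic functions $z\mapsto V_s(b;z)$ on $J$, for $s\ne t$. Its dimension is at most $m-1$.

Call a frame *regular* if any functions $\Phi_j\in W(b^j)$, $1\le j\le m$, that agree at $u_2,\dots,u_{2m-1}$ are all equal to one polynomial of degree less than $D$. Call it *stable* if all nearby tuples are regular frames. Both properties are expressed by formulas of the above type.

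**Lemma 4.** *Every generic frame is stable. Every stable frame frees $[u_2,u_{2m-1}]$.*

*Proof.* For the first statement, it suffices to prove regularity.

First, a function in $W(b^1)+W(b^j)$ that vanishes at $u_2,\dots,u_{2m-1}$ is zero. Otherwise, by genericity, a nonzero such function would exist for all nearby choices of these $2m-2$ points. But the space has dimension at most $2m-2$ and consists of analytic functions. So we can choose nearby points one by one, each lowering the dimension of the vanishing subspace until it is zero.

Thus the functions $\Phi_j$ all equal one function $\Phi$, which belongs to every space
$$U_j=W(b^1)\cap\dots\cap W(b^j).$$
Suppose $\Phi\ne0$. The $m$ nested spaces $U_j$ have dimensions between 1 and $m-1$, so $U_j\subseteq W(b^{j+1})$ for some $j<m$. By genericity, $U_j\subseteq W(b)$ for all $b$ near $b^{j+1}$.

Take $b=\gamma b^{j+1}$ and use the invariance of $V$. On a fixed smaller interval, all functions $\Phi(\lambda z+c)$ with $(\lambda,c)$ near $(1,0)$ then belong to $W(b^{j+1})$. So do their derivatives with respect to $\lambda$ and $c$, which include
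$$z^i\,\Phi^{(m-1)}(z),\qquad 0\le i\le m-1.$$
Unless $\Phi^{(m-1)}=0$, these are $m$ linearly independent functions, which is impossible. So $\deg\Phi<D$.

For the second statement, consider the open set of pairs (stable frame, extra value $z$) with $u_1<z<u_{2m}$. Letting $V$ act on the coordinates $(b^j;u_i)$ or $(b^j;z)$ gives admissible fields on this set.

Suppose that a covector $g$ annihilates all these fields at some point. Write $g[a]$ for its component along the coordinate $a$, and put
$$\Phi_j=-\sum_{s\ne t}g[b^j_s]\,V_s(b^j;\cdot).$$
Since $V_t=1$, we have $g[u_i]=\Phi_j(u_i)$ and $g[z]=\Phi_j(z)$. By regularity, the $\Phi_j$ are one polynomial of degree less than $D$. With $R=(u_2,\dots,u_m)$, interpolation shows that $g$ also annihilates
$$\frac{\partial}{\partial z}-\sum_{l=1}^D\ell_l(z)\frac{\partial}{\partial r_l}.$$
This field thus lies, at each point, in the span of admissible fields, and is admissible by (∗). Its trajectories are exactly the moves of $z$ compensated by $R$. Lemma 2 completes the proof. ∎

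The next lemma uses homogeneous subsequences, as in [3].

**Lemma 5.** *(a) There is an $M$ such that every generic increasing $M$-tuple contains a stable frame.*

*(b) For each $Q$, every sufficiently large finite set of reals contains a subset $F$ that frees an interval with endpoints in $F$, whose interior contains $Q$ points of the set outside $F$.*

*Proof.* (a) Color each increasing $m$-subtuple by the set $\Omega$ containing it. For large $M$, Ramsey's theorem gives a long subsequence on which the color is constant. From its first $m^2$ and last $m^2$ terms, form $m$ disjoint bases, each with $t-1$ entries on the left and $m-t$ on the right.

The set of $z$ such that $(b^j;z)\in\Omega$ for all $j$ contains all the middle terms. Its number of components is bounded independently of the bases. If the subsequence is long enough, one component contains $2m$ middle terms. This gives a generic frame, which is stable.

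(b) By (a), the tame set of increasing $M$-tuples containing no stable frame has empty interior. Any tame subset of $\mathbb R^M$ with empty interior contains only $O(n^{M-1})$ points of a grid $E^M$ with $|E|=n$, uniformly in $E$. This follows by induction on $M$: its fibers over $\mathbb R^{M-1}$ have bounded size, except over a tame set with empty interior.

The grid has $\binom nM$ increasing tuples. So every sufficiently large set contains a stable frame. Apply this to every $(Q+1)$-st point of the given set, and use Lemma 4. ∎

**Step 4: reaching the edge of a cluster.** Lemma 5 does not tell us where the freed interval lies. We now obtain one that starts at the end of a given group of values, however tight that group is.

**Lemma 6.** *There are numbers $M_1,q,\beta$ and a nonempty open box $\mathcal B\subseteq(1,\beta)^q$ with the following property. For every finite set $E$ of at least $M_1$ distinct reals, there is an $h\in(\min E,\max E)$ such that $E\uplus(h+sB)$ frees $[\max E,\,h+s]$ for all $B\in\mathcal B$ and $s>\max E-h$.*

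*Proof.* For $1\le j<M$, let $G_j$ be the set of increasing tuples $(a_1,\dots,a_M)$ containing a stable frame with $[a_j,a_{j+1}]\subseteq[u_2,u_{2m-1}]$. These sets cover all generic increasing tuples. Let $Z_j$ be the set of positive increasing $(M-j)$-tuples $B$ such that, for every $\varepsilon>0$, some $P\in(0,\varepsilon)^j$ has $(P,B)\in G_j$.

Suppose that no $Z_j$ contains a generic tuple. Choose $a_M>a_{M-1}>\dots>a_1>0$ in this order, keeping the tuple generic. At each stage, the condition defining $Z_j$ fails at $(a_{j+1},\dots,a_M)$ for some $\varepsilon_j$, and we take $a_j<\varepsilon_j$. The final tuple belongs to no $G_j$, a contradiction.

So some $Z_j$ contains an open box. After shrinking and rescaling it, we get a box $\mathcal B\subseteq(1,\beta)^q$ such that:

(∗∗) *For all $B\in\mathcal B$ and $0<\varepsilon<1$, there is a set $P\subset(0,\varepsilon)$ of at most $M$ points for which $P\uplus B$ frees $[\varepsilon,1]$.*

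We now create a copy of $P$ out of $E$. Choose $M_1$ by Lemma 5(b) with $Q=D+M(D+2)$. A part of $E$ then frees an interval $J$ whose interior contains $Q$ other points of $E$. Set aside $D$ of them as $R$, and call the rest $X$.

Among the multisets in the hull of $X$ that are $\equiv X$, take one with the largest $m$-th power sum. It has at most $D$ distinct values in the interior of this hull. Otherwise, we could perturb the constant term of the monic polynomial with $m$ such roots. By Newton's identities, this can increase the $m$-th power sum while preserving the earlier ones.

So this multiset has at most $D+2$ distinct values, and one of them, $h$, occurs at least $M$ times. Replace $X$ by this multiset. Both $h$ and $R$ lie in the interior of $J$. By Lemma 1, we can move the copies of $h$ to arbitrary positions sufficiently close to $h$, compensating by $R$.

Given $B$ and $s$, take $\varepsilon$ so small that these positions include $h+sP$ and that $h+s\varepsilon<\max E$. Then $E$ is equivalent to a multiset containing $h+sP$, and (∗∗) gives the result. ∎

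Reflection $x\mapsto-x$ turns $\sim$ into a relation with the same properties. So Lemma 6 and the next lemma also hold in mirror form. We choose constants that serve for both forms.

**Step 5: values at many different scales.**

**Lemma 7.** *There are $K$ and $L$ with the following property. Let $E\subset[0,1]$ consist of $M_1$ distinct values. Let $Y=\{y_1,\dots,y_L\}$, where $y_1\ge K$ and $y_{i+1}\ge Ky_i$. Then $E\uplus Y$ frees $[\max E,1]$.*

*Proof.* Put $K=2^{D+3}q\beta$. Take $h$ from Lemma 6 and fix $B\in\mathcal B$. The numbers $y_i-h$ exceed 1, and their consecutive ratios are still at least $K$. It suffices to show that they form a multiset equivalent to one containing $sB$ for some $s\ge1$.

For large $L$, Lemma 5(b) gives a part of these numbers that frees an interval $J$, with further numbers $z_1<\dots<z_{q+D}$ in its interior. Move $(z_1,\dots,z_q)$ to $z_1B$, compensating by $R=(z_{q+1},\dots,z_{q+D})$.

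To justify this, use Lemma 1 with $I=[0,\beta z_q]$ and $\delta=z_{q+1}/4$. Nodes within $\delta$ of $R$ lie to the right of $I$, and their consecutive ratios are at least 2. Each factor $|z-r_i|/|r_l-r_i|$ is then at most 2 on $I$, so we can take $\Lambda=2^D$. The total displacement is at most $q\beta z_q<\delta/\Lambda$.

All new values lie between $z_1$ and $\frac54z_{q+D}$. They belong to $J$, whose right endpoint is at least $Kz_{q+D}$. So the move preserves the class, and $s=z_1$ works. ∎

**Step 6: values without large gaps.**

**Lemma 8.** *There is an $\eta>0$ with the following property. Let $X\equiv Y$ have positive width and the same $M_1$ smallest and $M_1$ largest distinct values, with multiplicities. If all their gaps are at most $\eta$ times the width, then $X\sim Y$.*

*Proof.* Rescale the common hull to $[0,1]$. Let $E$ and $E'$ be the sets of the $M_1$ smallest and largest values. They lie within $M_1\eta$ of the endpoints. Put $I=[\max E,\min E']$.

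We first construct a tuple $A_*$ in $(0,1)$ and a number $\rho>0$, independent of $X$, $Y$, and all small $\eta$, such that $E\uplus A\uplus E'$ frees $I$ for every $A$ within $\rho$ of $A_*$.

Fix $B_0\in\mathcal B$ and $s=1/(2\beta)$. The point $h$ of Lemma 6 is at most $M_1\eta$. So, for small $\eta$, every tuple near $sB_0$ has the form $h+sB$ with $B\in\mathcal B$. Together with $E$, it frees $[\max E,s]$. The mirror construction frees $[1-s,\min E']$.

For each $z\in[s/2,1-s/2]$, some rescaled stable frame in $(0,1)$ frees a neighborhood of $z$. All nearby tuples free a fixed smaller neighborhood. Finitely many of these neighborhoods cover $[s/2,1-s/2]$. Join all these intervals one at a time by Lemma 2, adding $D$ points in each overlap. The union of all the tuples used is $A_*$. After a small perturbation, its entries are distinct.

Now fix a tuple $A_1$ within $\rho/2$ of $A_*$ and a $D$-tuple $R$, both in $(0,1)$, such that all entries of $A_*,A_1,R$ are distinct. For small $\eta$, the multiset $X$ contains disjoint tuples $A,A',R'$ that lie in the interior of $I$ and are within $\eta$ of $A_1,A_*,R$, respectively.

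Since $E\uplus A\uplus E'$ frees $I$, Lemma 1 lets us move $A'$ exactly to $A_*$, compensating by $R'$ inside $I$. Doing the same for $Y$, we get
$$X\sim H\uplus A_*\uplus X_1,\qquad Y\sim H\uplus A_*\uplus Y_1.$$
Here $H$ consists of the values from $E$ and $E'$ with their common multiplicities, and $X_1\equiv Y_1$ lie in $I$. Since $H\uplus A_*$ frees $I$, we get $X\sim Y$. ∎

**Step 7: combining the two cases.**

**Lemma 9.** *The following holds for all sufficiently large $N$. Let multisets $S,S'$ have matching nested partitions, of levels $0,\dots,N$, into blocks with disjoint hulls. Suppose that:*

- *corresponding blocks have the same hull;*
- *each gap inside a block of positive level is shorter than $1/N$ of the width of its parent;*
- *corresponding leaves are $\equiv$ and have the same $N$ smallest and $N$ largest distinct values, with multiplicities.*

*Then $S\sim S'$.*

*Proof.* Take $N\ge\max(M_1,\,2L,\,4K^2,\,\eta^{-2})$. Call a block $C$ with parent $P$ *wide* if $w(C)\ge w(P)/\sqrt N>0$.

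Consider the wide blocks with no wide ancestor, and the non-wide leaves with no wide ancestor. These blocks partition $S$. We replace them, one at a time, by the corresponding blocks of $S'$, and check that each replacement preserves the class. The endpoints of all these blocks are present at every stage.

A wide block $C$ and its counterpart have gaps shorter than $w(C)/\sqrt N\le\eta\,w(C)$. Their power sums up to order $D$ and their extreme values agree, since these are determined by their leaves. So Lemma 8 applies.

Now let $C$ be a leaf of the second kind. If it has at most $2N$ distinct values and so does its counterpart, the two coincide. Otherwise, rescale their hull to $[0,1]$. The widths $w_0,\dots,w_N=1$ along its chain of ancestors satisfy $w_i>\sqrt N\,w_{i+1}$.

If the ancestor of level $i<N$ has hull $[a_i,b_i]$, then at least one of $b_i$ and $1-a_i$ lies in $[w_i/2,w_i]$. By the mirror form of Lemma 7, we may assume that this is $b_i$ for at least $N/2$ levels. In increasing order, these $b_i$ start at $\sqrt N/2\ge K$ or more, and their consecutive ratios are at least $K$. They lie outside $C$ and are endpoints of other blocks of our partition, so they are present.

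Let $E$ be the $M_1$ smallest distinct values of $C$. By Lemma 7, $E$ and these endpoints free $[\max E,1]$. So we can replace the part of $C$ above $\max E$ by the corresponding part of $S'$. The remaining parts are identical. ∎

Finally, let $N\ge D$ be large enough for all the degrees. The proof of Proposition 1 shows that the $N$-summary determines the hulls of the clusters of every level. So, for two data sets with the same summary, Lemma 9 applies to each degree. Replacing the values of one degree at a time leaves $T$ unchanged. ∎

### Proof of Proposition 3

Suppose that the returned value $v$ is not of the stated kind. In each leaf containing $v$, move all its copies slightly. Compensate with one copy of each of the distinct values ranked $N+1,\dots,2N$, using Lemma 1 with $D=N$.

For a small enough move, the recorded extreme values do not change, and the gaps inside the leaves remain below all cutting thresholds. So the summary is unchanged, and $T$ still returns $v$. But $v$ is no longer an input value. ∎

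### Proof of Proposition 4

Let $F$ be a stable frame and put $K=|F|+D$. Suppose that $|T(S\uplus O)|\le H$ for all $O$ of size $K$. Let $S'$ be $S$ shifted by $c=2H+1$. Then $|T(S'\uplus O)-c|\le H$ for all such $O$.

Apply Lemma 1 with $R=(s,2s,\dots,Ds)$, $\delta=s/3$, and $I=[-s,s]$. Here $\Lambda$ does not depend on $s$. For large $s$, we thus get $S\uplus R\equiv S'\uplus R'$ for some $R'$.

A rescaled copy $F'$ of $F$ frees an interval containing all these values. Hence $T(S\uplus R\uplus F')=T(S'\uplus R'\uplus F')$. This number is within $H$ of both $0$ and $2H+1$, a contradiction. ∎

### Proof of Proposition 5

Apply the proof of Proposition 2 to data of degree 1, and take $N\ge2D$ large enough for Lemma 9. Let $S,S'$ have the same weighted $N$-summary.

Remove the recorded extreme values from two corresponding leaves. The remainders have equal weighted power sums of orders $0,\dots,2D$. Since Vandermonde matrices are invertible, either the remainders coincide, or one of them has at least $D+1$ distinct values.

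Perturb all values and degrees of $S$ and $S'$ to nearby rational numbers, perturbing equal numbers equally. In each leaf of the second kind, adjust $D+1$ degrees in the remainder to restore equality of the power sums of orders $0,\dots,D$. The adjustment solves a Vandermonde system. It is rational and tends to zero with the perturbation, so the degrees stay positive.

Multiply all degrees by a common denominator and split the pairs into pairs of degree 1. The old clusters satisfy the assumptions of Lemma 9, since the inequalities for the gaps are strict. So $T$ agrees on the perturbed data sets. By continuity, $T(S)=T(S')$. ∎

### Proof of Proposition 6

Use one degree. Let $T(S)=1$ if $S$ is a rescaled copy of $\{1,2,4,\dots,2^{n-1}\}$ for some $n$, and let $T(S)=0$ otherwise.

For an increasing 5-tuple $x$, let $\hat x$ be its rescaling with endpoints 0 and 1. Let $Z$ be the closure of the set of all $\hat x$ for tuples of powers of 2. The coordinates of points of $Z$ have the form $(v-u)/(1-u)$, where $u\le1/16$ and $u,v\in\{0,1,\frac12,\frac14,\dots\}$. So $Z$ is countable, and some linear function $g$ is injective on it. Put
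$$\sigma(x)=\big(x_1,\ x_5,\ \operatorname{dist}(\hat x,Z),\ g(\hat x)\big).$$
This map is continuous.

Suppose that $\sigma(x)=\sigma(x')$. If the distance is zero, then $x=x'$. If it is positive, then $T=0$ on every data set containing $x$ or $x'$. So $\sigma$ has the property required in Definition 3.

On the other hand, each round of cutting removes at most $2+\log_2N$ values from the leftmost cluster of $\{1,2,\dots,2^{n-1}\}$. For large $n$, the leftmost leaf thus has more than $4N$ values. The move from the proof of Proposition 3 then changes the data set while preserving its $N$-summary, including its size, minimum, and maximum. It therefore changes $T$ from 1 to 0. So no $N$-summary determines $T$, and by Proposition 2, $\sigma$ is not tame. ∎
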